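\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,dsfont}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bs}{\boldsymbol}
\newcommand{\bb}{\bs{\beta}}
\newcommand{\hb}{\widehat{\bs{\beta}}}
\newcommand{\ep}{\varepsilon}
\newcommand{\one}{\mathds{1}}
\newcommand{\Med}{\operatorname{Med}}
\newcommand{\MAD}{\operatorname{MAD}}
\newcommand{\pen}{\operatorname{pen}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\hd}[1]{\par\vskip 3mm\noindent\textbf{#1}\quad}
\newcommand{\pend}{\hfill$\blacksquare$\par}

\begin{document}

\title{A sharp consistency threshold for penalized least squares\\ of depth trimmed residuals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Depth trimmed regression minimizes the sum of the squared residuals lying within $\alpha$ median absolute deviations of the median residual, possibly with an elastic net penalty. The known prediction bound for this estimator contains an uncontrolled count of trimmed observations. This article determines for which $\alpha$ that term can be removed. Under Gaussian errors the threshold is
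\[
\alpha_*=\big(\text{median of }\chi^2_3\,\big/\,\text{median of }\chi^2_1\big)^{1/2}\approx 2.28 .
\]
For $\alpha<\alpha_*$ we prove a finite sample bound free of the term. It holds for every fixed design, allows $p\gg n$, and allows adversarial outliers. For $\alpha>\alpha_*$ we construct a design with one bounded covariate and no outliers on which no choice of the penalty levels is consistent. With vanishing penalties the estimator discards almost half of the clean sample, and in a two-sample problem its asymptotic error can be any multiple of the noise level. This range includes the value $\alpha=3$ used in the literature, and there the example disproves the Fisher consistency stated for the unpenalized estimator. The main step is to find the exact infimum of the depth trimmed second moment over all Gaussian location mixtures.

\bigskip
\noindent{\bf Key words and phrases:} depth trimming, penalized regression, prediction error bound, Fisher consistency, Gaussian mixture, Mills ratio.

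\medskip
\noindent{\bf Running title:} a threshold for depth trimmed regression
\end{abstract}

\section{Introduction}

\hd{Depth trimmed regression, the setting}
Let
\begin{equation}\label{model}
y_i=\bs w_i'\bb_0+e_i,\qquad \bs w_i=(1,\bs x_i')'\in\R^p,\qquad i=1,\dots,n,
\end{equation}
where the design $\bs X=(\bs w_1,\dots,\bs w_n)'$ is fixed and the $e_i$ are i.i.d.\ $N(0,\sigma^2)$. Write $r_i=r_i(\bb)=y_i-\bs w_i'\bb$. Let $\Med$ denote the median and $\MAD$ the median absolute deviation from the median, without a normalizing factor. Given $\alpha\ge1$, depth trimming retains the rows
\[
\cI(\bb)=\{i:\ |r_i-\Med_j r_j|\le\alpha\MAD_j r_j\}.
\]
The least squares of depth trimmed residuals (LST) estimator of \cite{ZZ23} minimizes $Q^n$ below, and its penalized version in \cite{Z23} minimizes $O_n$:
\begin{equation}\label{obj}
Q^n(\bb)=\frac1n\sum_{i\in\cI(\bb)}r_i^2,\qquad O_n=Q^n+\pen,\qquad
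\pen(\bb)=\lambda_1\|\bb\|_\gamma^\gamma+\lambda_2\|\bb\|_2^2 .
\end{equation}
Here $\lambda_1,\lambda_2\ge0$ and $\gamma\ge1$. Those papers reset the MAD to one when half of the residuals coincide. That case will not arise below. Since $Q^n$ can jump when the retained set changes, we do not assume that a minimizer exists. We call $\hb$ an \emph{estimate} if $O_n(\hb)\le\inf O_n+\sigma^2/n$.

With $t_i=t_i(\bb)=\bs w_i'(\bb_0-\bb)/\sigma$, we use two prediction losses:
\begin{equation}\label{loss}
L_{ret}(\bb)=\frac1n\sum_{i\in\cI(\bb)}t_i^2,\qquad L(\bb)=\frac1n\sum_{i=1}^n\min(t_i^2,1).
\end{equation}
The first, taken over the retained rows, is the loss of \cite{Z23} up to normalization. The second also sees the rows that the fit discards.

\hd{Consistency, the state of the art}
Theorem 5.1 of \cite{Z23} bounds $L_{ret}(\hb)$ by penalty terms, a term of order $n^{-1/2}$, and $N_d/n$, where $N_d=|\cI(\bb_0)\setminus\cI(\hb)|$. It gives consistency only if one assumes $N_d=o(n)$. Remarks 5.1 there propose to drop this assumption when $\alpha=1$. Both arguments treat a sum of squared errors over a data dependent set of rows as a $\chi^2$ variable, and we do not rely on them. For penalized least trimmed squares (LTS; \cite{R84,ACG13}), the later paper \cite{Z25} takes a union bound over the retained sets. Its remainder does not vanish when a fixed fraction of the sample is trimmed.

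For the unpenalized LST, Fisher consistency is stated for all $\alpha\ge1$ in Theorem 4.1 of \cite{ZZ23} (arXiv numbering) and in Theorem 2.3 of \cite{Z22}. Larger values of $\alpha$ are attractive because they retain more data, and the efficiency study \cite{ZZ25} mostly takes $\alpha=3$.

The usual proof of Fisher consistency for the LTS, or for the $\tau$-estimators of \cite{YZ88}, rests on monotonicity. A wrong $\bb$ makes the absolute residuals stochastically larger, and this increases the objective. The function $Q^n$ is not monotone in this sense: a residual that grows enough leaves the sum, and no other need replace it. Nonconvex M-estimators are known to fail for multimodal errors \cite{FD82}. The failure studied here occurs for Gaussian errors.

Two questions follow. \textbf{(i)} For which $\alpha$ can the term $N_d/n$ be removed, whatever the design? \textbf{(ii)} How large is the error when it cannot?

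The contributions of this article are (i) the exact infimum of the population objective over all laws of the prediction error, which identifies a threshold $\alpha_*\approx2.28$; (ii) a bound without $N_d$ for every $\alpha<\alpha_*$; and (iii) for every $\alpha>\alpha_*$, a design on which $L_{ret}$ stays above an explicit positive constant when the penalties vanish, and stays away from zero under any tuning.

Sections 2, 3 and 4 present these three results in turn. Section 5 discusses their scope. Proofs are collected in the Appendix.

\section{The depth trimmed second moment of a Gaussian mixture}

\hd{An extremal problem}
Let $Z\sim N(0,1)$, with density $\phi$ and distribution function $\Phi$. Put
\[
F(x)=P(|Z|\le x),\qquad G(x)=E\,Z^2\one(|Z|\le x)=F(x)-2x\phi(x)=P(\chi_3^2\le x^2),
\]
\[
q=F^{-1}(1/2)\approx0.6745,\qquad g_\alpha=G(\alpha q),\qquad \alpha_*=G^{-1}(1/2)/q\approx2.2805 .
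\]
Thus $g_\alpha<1/2$ exactly when $\alpha<\alpha_*$. The standardized residual of a randomly chosen row has the form $R=T+Z$, where the prediction error $T$ is independent of $Z$. The population form of $Q^n/\sigma^2$ is
\[
\cQ(R)=E\,R^2\one\big(|R-\Med R|\le\alpha\MAD R\big).
\]
The true parameter gives $\cQ(Z)=g_\alpha$. As the design is arbitrary, so is the law of $T$.

\hd{Theorem 2.1}
For every $\alpha\ge1$,
\[
\inf_T\cQ(T+Z)=\min\{g_\alpha,\,1/2\},
\]
where $T$ ranges over all random variables independent of $Z$. If $\alpha<\alpha_*$, there is $c_0=c_0(\alpha)>0$ such that $\cQ(T+Z)\ge g_\alpha+c_0E\min(T^2,1)$ for all $T$.

\hd{Proof:} given in the Appendix.\pend

\hd{Four Gaussian inequalities}
The proof uses the next four lemmas. Write $P_x(u)=P(|u+Z|\le x)$, so that $P_x(u)\le F(x)$. Write $\Gamma=G\circ F^{-1}$, which is increasing and convex because $\Gamma'=(F^{-1})^2$.

\hd{Lemma 2.1}
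Let $R=t+Z$, let $J$ be an interval, and let $y>0$ satisfy $F(y)\le P(R\in J)$. For $y\le K\le\infty$,
\[
E\min(R^2,K^2)\one(R\in J)\ \ge\ G(y)+\tfrac12G(y)\min(t^2,1).
\]
In particular $E\,R^2\one(R\in J)\ge\Gamma(P(R\in J))$.

\hd{Lemma 2.2}
Let $c>0$, $u\ge0$ and $y=F^{-1}(P_c(u))$. Then
\begin{equation}\label{star}
c\,\{\phi(c-u)+\phi(c+u)\}\ge2y\phi(y).
\end{equation}
Consequently $P_{\alpha s}(u)\ge F\big(\alpha F^{-1}(P_s(u))\big)$ for all $s>0$ and $\alpha\ge1$.

\hd{Lemma 2.3}
Let $0<s<c$ and $c(c-s)\le2$. The function $H$ on $(0,F(s)]$ defined by $H(P_s(u))=\Gamma(P_c(u))$, $u\ge0$, is strictly convex.

\hd{Lemma 2.4}
For all real $t$ and $l\le r$, the variable $R=t+Z$ satisfies
\[
E\,R^2\one(l-1\le R\le r+1)\ \ge\ P(l\le R\le r).
\]

\hd{Proofs:} given in the Appendix.\pend
\vskip 3mm

For an interval $I$, let $\alpha I$ be the concentric interval $\alpha$ times as long. The lemmas combine into an inequality that can be averaged over any law of $t$.

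\hd{Proposition 2.1}
Let $1\le\alpha<\alpha_*$. There are finite positive constants $c_0,K,\bar A$, depending only on $\alpha$, with the following property. For every bounded interval $I$ of half-length $s\ge q$ there is $A\in[0,\bar A]$ such that, for all $t\in\R$ and $R=t+Z$,
\begin{equation}\label{cert}
E\min(R^2,K^2)\one(R\in\alpha I)\ \ge\ g_\alpha+A\big\{P(R\in I)-\tfrac12\big\}+c_0\min(t^2,1).
\end{equation}

\hd{Proof:} given in the Appendix.\pend

\hd{Remarks 2.1}

\textbf{(i)} The two values in Theorem 2.1 come from two competing fits. The true fit pays $g_\alpha$. The other fit is exact on a bare majority of the rows and moves the rest far away. Its MAD is large, so it retains nearly all of the majority and pays about $1/2$. No intermediate fit does better than both.

\textbf{(ii)} Let $s$ be the MAD. Lemma 2.3 applies when $\alpha(\alpha-1)s^2\le2$, and Lemma 2.4 applies when $(\alpha-1)s\ge1$. For $\alpha\ge2$ the two ranges cover every $s$. This is why the threshold can be found exactly.

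\textbf{(iii)} Lemma 2.1 is a quantitative use of Anderson's inequality \cite{A55}. Lemma 2.2 is a star ordering, proved by the classical sign change method \cite{K68}. Lemma 2.4 reduces to a Mills ratio inequality of the general kind studied in \cite{S53}. We know of no earlier statement of Lemma 2.3 or Lemma 2.4.\pend

\section{Finite sample prediction error bounds below the threshold}

In this section an adversary may inspect the sample from (\ref{model}) and replace up to $m$ pairs $(\bs x_i,y_i)$. The objective is computed from the altered sample. The matrix $\bs X$ and the $t_i$ refer to the original design, and the sum defining $L_{ret}$ omits the replaced rows. The tuning parameters are nonrandom.

Let $d$ be the rank of $\bs X$ and $c_x$ the largest Euclidean norm of its columns. Put $\rho=\sigma c_x\sqrt{\log(2p)}/(n\lambda_1)$ if $\gamma=1$ and $\lambda_1>0$, and $\rho=\infty$ otherwise. For $\delta\in(0,1)$ let
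\[
\ep=\frac{\pen(\bb_0)}{\sigma^2}+\sqrt{\min\Big(\frac dn,\ \rho\Big)}+\sqrt{\frac{\log(2n/\delta)}{n}}+\frac mn .
\]

\hd{Theorem 3.1}
Let $1\le\alpha<\alpha_*$. There are $C,\ep_0>0$, depending only on $\alpha$, such that if $\ep\le\ep_0$, then with probability at least $1-\delta$ every estimate satisfies
\[
L(\hb)\le C\ep,\qquad L_{ret}(\hb)\le C\ep\log(1/\ep).
\]

\hd{Proof:} given in the Appendix.\pend

\hd{Remarks 3.1}

\textbf{(i)} The bound involves neither $N_d$ nor any eigenvalue of the design. Without a penalty it gives consistency whenever $d=o(n)$ and $m=o(n)$.

\textbf{(ii)} Take $c_x=\sqrt n$, $\gamma=1$ and $\lambda_2=0$. The best $\lambda_1$ makes the first two terms of $\ep$ at most of order $\big(\|\bb_0\|_1\sqrt{\log(2p)/n}/\sigma\big)^{1/3}$. Consistency then holds if $\|\bb_0\|_1=o\big(\sigma\sqrt{n/\log(2p)}\big)$ and $m=o(n)$. The first condition is the usual one for the lasso on a general design with clean data (Corollary 6.1 of \cite{BG11}).\pend

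\section{Lower bounds above the threshold}

\hd{The construction}
From now on there are no outliers, $p=2$, and without loss of generality $\sigma=1$. For $z>0$ and $\tau\ge0$ define $\eta\in(0,1/2)$ and $M$ by
\[
(1-\eta)\Phi(z)=1/2,\qquad M=(1+2\alpha)z .
\]
The design $\mathcal D(z,\tau)$ is any fixed sequence $x_1,x_2,\dots$ taking the values $-\tau,\tau,M$ with limiting frequencies $(1-\eta)/2,\ (1-\eta)/2,\ \eta$. We call the rows with $x_i=M$ the \emph{minority}. Their share $\eta$ tends to $1/2$ as $z\to\infty$.

\hd{Theorem 4.1}
Let $\alpha>\alpha_*$, $0\le\tau<\sqrt{2g_\alpha-1}$ and $\zeta\in(0,1)$. For every sufficiently large $z$, the following hold almost surely on the design $\mathcal D(z,\tau)$.
\begin{itemize}
\item[(i)] Fix any $\bb_0$. If $\lambda_1,\lambda_2\to0$, then every sequence of estimates retains asymptotically at most a fraction $\zeta$ of the minority, and its slope $\widehat\beta_2$ and its loss satisfy
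\[
\liminf_n|\widehat\beta_2-\beta_{02}|\ge1,\qquad \liminf_nL_{ret}(\hb)\ge(1-\zeta)\tau^2/2 .
\]
\item[(ii)] If $\tau>0$ and $\bb_0=(1,0)'$, then $\liminf_n\inf L_{ret}(\hb)>0$, where the infimum is over all $\lambda_1,\lambda_2\ge0$ and all corresponding estimates.
\end{itemize}

\hd{Proof:} given in the Appendix.\pend

\hd{Remarks 4.1}

\textbf{(i)} The lower bound on $L_{ret}$ can be brought arbitrarily close to $g_\alpha-1/2$, which is about $0.249$ at $\alpha=3$ and tends to $1/2$ as $\alpha\to\infty$. Since at least half of the rows are retained, $N_d/n\le1/2$. So the term $N_d/n$ cannot be removed for any $\alpha>\alpha_*$, and it cannot be multiplied by a constant below one uniformly in $\alpha$. Part (ii) covers every data driven choice of the penalty levels.

\textbf{(ii)} For $\tau=0$ the design is a two-sample problem. Part (i) says that the estimated difference of the two means is asymptotically wrong by at least $M$ standard deviations, and $M$ is as large as we please. Mere inconsistency does not need nearly equal groups. By the last paragraph of the proof of Theorem 2.1, the true parameter fails to minimize the population objective for any minority share in $(1-g_\alpha,1/2)$. At $\alpha=3$ this includes every share strictly between $25.2\%$ and $50\%$.

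\textbf{(iii)} The theorem also applies when the $x_i$ are drawn i.i.d.\ with the stated frequencies, independently of the errors. The hypotheses of the Fisher consistency theorems in \cite{ZZ23,Z22} then hold and their conclusion fails. Their proofs differentiate the population objective with the trimming indicator held fixed.\pend

\hd{Other error laws}
One may ask whether Theorem 3.1 extends to sub-Gaussian errors. It does not for any $\alpha>1$.

\hd{Proposition 4.1}
Let $1<\alpha\le\alpha_*$ and $x_i=(-1)^i$. There is a bounded, symmetric, log-concave error law such that, if $\lambda_1,\lambda_2\to0$, then almost surely every sequence of estimates is eventually bounded away from $\bb_0$.

\hd{Proof:} given in the Appendix.\pend

\section{Concluding discussions}

Depth trimming lets the fit choose how many residuals are counted. Under Gaussian errors this freedom is compatible with consistency on every design when $\alpha<\alpha_*$, and is not when $\alpha>\alpha_*$. If the MAD is normalized to estimate $\sigma$, the threshold is $\alpha_*q\approx1.54$, well below the customary outlier cutoffs $2.5$ and $3$.

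\hd{Scope}
The results concern global minimization of (\ref{obj}), which is how the estimator is defined. An approximate algorithm may never visit the fits in Theorem 4.1. We have not treated the single value $\alpha=\alpha_*$, and we do not claim that the rate in Theorem 3.1, or the constant $g_\alpha-1/2$ at a fixed $\alpha$, is optimal.

\section*{Appendix: proofs of main results}

\hd{Proof of Lemma 2.1}
Pointwise, $\{\min(R^2,K^2)-y^2\}\one(R\in J)\ge-(y^2-R^2)_+$. Also $E(y^2-R^2)_+=\int_0^y2xP_x(t)\,dx$, which equals $y^2F(y)-G(y)$ at $t=0$. Hence
\[
E\min(R^2,K^2)\one(R\in J)\ge G(y)+\int_0^y2x\{F(x)-P_x(t)\}\,dx .
\]
The function $P_x$ is even, and
\begin{equation}\label{dP}
-\partial_uP_x(u)=\phi(x-u)-\phi(x+u)=2\phi(x)e^{-u^2/2}\sinh(xu).
\end{equation}
This is positive for $u>0$ and at least $ux\phi(x)$ for $0\le u\le1$. So $F(x)-P_x(t)\ge\frac12x\phi(x)\min(t^2,1)$. Finally $\int_0^yx^2\phi(x)\,dx=G(y)/2$.\pend

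\hd{Proof of Lemma 2.2}
Let $k=y/c$. On $(0,\infty)$, compare the density $f(x)=2\phi(x)e^{-u^2/2}\cosh(ux)$ of $|u+Z|$ with the density $\tilde f(x)=2k\phi(kx)$. The function $\log\cosh(u\sqrt v)$ is concave in $v$, because $\tanh(w)/w$ decreases in $w>0$. Hence $\log(f/\tilde f)$ is concave in $x^2$, and $\{f\ge\tilde f\}$ is an interval. The two densities give equal mass to $(0,c)$, and equal mass to $(c,\infty)$. So this interval meets both sets, and therefore contains $c$. The inequality $f(c)\ge\tilde f(c)$ is (\ref{star}).

By (\ref{star}), $\partial_cy=f(c)/(2\phi(y))\ge y/c$. Thus $y/c$ is nondecreasing in $c$, which is the second assertion.\pend

\hd{Proof of Lemma 2.3}
Let $y=y(u)=F^{-1}(P_c(u))$. By (\ref{dP}), for $u>0$,
\begin{equation}\label{Hprime}
H'(P_s(u))=y^2\,\frac{\phi(c)\sinh(cu)}{\phi(s)\sinh(su)} .
\end{equation}
As $P_s(u)$ decreases in $u$, it suffices to show that the right side strictly decreases. By (\ref{star}),
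\[
\partial_uy=-\tanh(cu)\,\frac{\phi(c-u)+\phi(c+u)}{2\phi(y)}\le-\frac yc\tanh(cu).
\]
For $w>0$ we have $\coth w-w/\sinh^2w<\tanh w$, since this rearranges to $\tanh w<w$. Therefore
\[
c\coth(cu)-s\coth(su)=\int_s^c\Big(\coth(xu)-\frac{xu}{\sinh^2(xu)}\Big)dx<(c-s)\tanh(cu).
\]
So the logarithmic derivative of (\ref{Hprime}) in $u$ is less than $(c-s-2/c)\tanh(cu)\le0$.\pend

\hd{Proof of Lemma 2.4}
Let $h(x)=x+\phi(x)/\Phi(x)=E(x-Z\mid Z\le x)$. Then $h'=1-h^2+xh=\operatorname{Var}(Z\mid Z\le x)>0$. So $h$ increases from $0$ to $\infty$, and $h(x)\sim1/|x|$ as $x\to-\infty$. We first show that
\begin{equation}\label{mills}
\Delta(x):=\Phi(x)-\Phi(x-1)-\phi(x)h(x)\ge0\qquad(x\in\R).
\end{equation}
We have $\Delta(\pm\infty)=0$ and $\Delta'=\phi\cdot(h^2-e^{x-1/2})$. Thus $\Delta'$ has the sign of $\omega=2\log h-x+\frac12$. The equation for $h'$ gives
\[
(e^{2x}\omega)'=2e^{2x}\,(1/h-h+2\log h).
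\]
The last factor vanishes at $h=1$ and has derivative $-(1-1/h)^2$ in $h$. So it is positive for $h<1$ and negative for $h>1$. Since $e^{2x}\omega\to0$ at $-\infty$, the function $\omega$ is positive at first and changes sign at most once. Hence $\Delta$ first increases and then decreases, which proves (\ref{mills}).

Now put $x_1=l-1-t$, $x_2=r+1-t$ and $\pi=\Phi(x_2)-\Phi(x_1)$. The left side in the lemma is at least
\[
V=\min_\theta\int_{x_1}^{x_2}(x-\theta)^2\phi(x)\,dx
=\pi-x_2\phi(x_2)+x_1\phi(x_1)-\frac{\{\phi(x_2)-\phi(x_1)\}^2}{\pi}.
\]
By reflection we may assume $\phi(x_2)\ge\phi(x_1)$. Then
\[
0\le\frac{\phi(x_2)-\phi(x_1)}{\pi}=-E(Z\mid x_1\le Z\le x_2)\le-E(Z\mid Z\le x_2)=\frac{\phi(x_2)}{\Phi(x_2)} .
\]
So the fraction in $V$ is at most $\phi(x_2)^2/\Phi(x_2)$. Using $-x_1\le h(-x_1)$, and then (\ref{mills}) at $x_2$ and at $-x_1$,
\[
V\ge\pi-\phi(x_2)h(x_2)-\phi(-x_1)h(-x_1)\ge\Phi(x_2-1)-\Phi(x_1+1).
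\]
The right side is $P(l\le R\le r)$.\pend

\hd{Proof of Proposition 2.1}
Let $u$ be the distance from $t$ to the center of $I$. Put $a=P_s(u)$ and $\pi=P_{\alpha s}(u)\ge a$. Let $B_K$ be the left side of (\ref{cert}), and write $\ell(a)=g_\alpha+A(a-\frac12)$. We take $K\ge4$ throughout.

\medskip
\emph{Case 1: $\alpha\le5/3$.} Let $\Psi(a)=G(\alpha F^{-1}(a))$, with $\Psi(1)=1$, and take $A=\Psi'(1/2)$. Lemma 2.2 gives $\Gamma(\pi)\ge\Psi(a)$. With $x=F^{-1}(a)$,
\[
\Psi'(a)=\alpha^3x^2e^{-(\alpha^2-1)x^2/2}.
\]
This increases while $(\alpha^2-1)x^2<2$, a range that contains $x=q$, and decreases afterwards. So $\Psi-\ell$ decreases to $0$ on $[0,\frac12]$, and on $[\frac12,1]$ it increases and then possibly decreases. Both $g_\alpha$ and $A$ increase with $\alpha\in[1,5/3]$, and at $\alpha=5/3$ they are $0.262\ldots$ and $1.40\ldots$. Hence $\ell(1)<0.98<\Psi(1)$, and so $\Gamma(\pi)\ge\Psi(a)\ge\ell(a)$. Strict convexity on $[0,\frac12]$ and $\Psi(0)=0$ give $A>2g_\alpha$.

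\medskip
\emph{Case 2: $\alpha>5/3$ and $\alpha(\alpha-1)s^2\le2$.} Apply Lemma 2.3 with $c=\alpha s$ and take $A=H'(1/2)$, a one-sided derivative if $s=q$. Lemma 2.2 gives $H(1/2)\ge g_\alpha$. By convexity, $\Gamma(\pi)=H(a)\ge\ell(a)$. As $H(0+)=0$, strict convexity gives $A>2H(1/2)\ge2g_\alpha$. By (\ref{Hprime}), which extends continuously to $u=0$, the slope $A$ is continuous in $s$. Here $s$ ranges over a compact interval, so $A$ is bounded above and bounded away from $2g_\alpha$.

\medskip
\emph{Conclusion in Cases 1 and 2.} By the bounds on $A$, there are $a_0\in(0,\frac12)$ and $c_1>0$, depending only on $\alpha$, with $\ell\le-c_1$ on $[0,a_0]$. If $\pi\le a_0$, then $B_K\ge0\ge\ell(a)+c_1$.

If $\pi>a_0$, use Lemma 2.1 with $y=\min(F^{-1}(\pi),K)$. When $y<K$ we have $G(y)=\Gamma(\pi)\ge\ell(a)$. The value $y=K$ cannot occur in Case 2, where $F^{-1}(\pi)\le\alpha s\le\sqrt5$. In Case 1 it gives $G(y)\ge G(4)>0.98>\ell(a)$. Thus $B_K\ge\ell(a)+\frac12\Gamma(a_0)\min(t^2,1)$.

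\medskip
\emph{Case 3: $\alpha>5/3$ and $\alpha(\alpha-1)s^2>2$.} Take $A=1$. Now $\alpha s>1$ and $(\alpha-1)s>\theta:=\sqrt{2(\alpha-1)/\alpha}$. Lemma 2.4 gives
\[
B_\infty\ge P_{\alpha s-1}(u)\ge a-2\phi(0)(1-\theta)_+=\ell(a)+2c_2,
\]
where $2c_2=\frac12-g_\alpha-2\phi(0)(1-\theta)_+$. If $2\le\alpha<\alpha_*$, then $\theta\ge1$ and $g_\alpha<\frac12$. If $5/3<\alpha<2$, then $\theta>\sqrt{4/5}$, so $2\phi(0)(1-\theta)<0.09$, while $g_\alpha<G(2q)=0.389\ldots$. In both ranges $c_2>0$.

It remains to truncate. If $|t|\le K/2$, then $B_\infty-B_K\le4E\,Z^2\one(|Z|>K/2)$. If $|t|>K/2$, then $B_K\ge a-P(|R|<1)\ge a-\Phi(1-K/2)$, and $a\ge\ell(a)+2c_2$. So $B_K\ge\ell(a)+c_2$ for all $t$ once $K=K(\alpha)$ is large enough.\pend

\hd{Proof of Theorem 2.1}
The variable $R=T+Z$ has a positive density. Let $\mu=\Med R$, $s=\MAD R$ and $I=[\mu-s,\mu+s]$. Then $\frac12=P(R\in I)=E\,P_s(T-\mu)\le F(s)$, so $s\ge q$.

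If $\alpha<\alpha_*$, average (\ref{cert}) over $t=T$. The term containing $A$ vanishes, and the stated inequality follows.

Let $\alpha\ge\alpha_*$, so that $\alpha>2$. If $\alpha(\alpha-1)s^2\le2$, then Lemmas 2.1--2.3 and Jensen's inequality give
\[
\cQ(R)\ge E\,H(P_s(T-\mu))\ge H(1/2)\ge g_\alpha\ge1/2 .
\]
Otherwise $(\alpha-1)^2s^2>2(\alpha-1)/\alpha>1$, and Lemma 2.4 gives $\cQ(R)\ge P(R\in I)=1/2$.

For the upper bound, $T=0$ gives $g_\alpha$. Next let $T=v$ with probability $\eta<1/2$, and $T=0$ otherwise. As $v\to\infty$ the median and the MAD of $R$ stay bounded. So the component at $v$ contributes $o(1)$, and $\limsup_v\cQ(R)\le1-\eta$. Let $\eta\uparrow1/2$.\pend

\hd{Proof of Theorem 3.1}
By rescaling, assume $\sigma=1$. The constants $C$ depend only on $\alpha$. We use the standard symmetrization, contraction, chaining, bounded difference and Bernstein inequalities for independent observations; see \cite{BLM13}. Define
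\[
\kappa(\bb)=\sup_x\Big|\frac1n\sum_{i=1}^n\{\one(r_i(\bb)\le x)-\Phi(x-t_i(\bb))\}\Big| .
\]
Let $\kappa^0$ be the same quantity for the unaltered sample, whose residuals are $t_i+e_i$. Then $\kappa\le\kappa^0+m/n$. With $K$ from Proposition 2.1, let $Q^n_K(\bb)=n^{-1}\sum_{i\in\cI(\bb)}\min(r_i^2,K^2)$.

\medskip
\emph{Step 1: if $\kappa=\kappa(\bb)<1/4$, then}
\begin{equation}\label{det}
Q^n_K(\bb)\ge g_\alpha+c_0L(\bb)-C\kappa .
\end{equation}
Let $\nu$ be the mixture $n^{-1}\sum_iN(t_i,1)$. At most $2\kappa n<n/2$ residuals can coincide. The interval $I_0$ centered at the median residual, with half-length $s$ equal to the MAD, contains at least half of the residuals. Hence $F(s)\ge\nu(I_0)\ge\frac12-2\kappa$, which gives $s\ge q-\kappa/\phi(q)$. Let $I\supset I_0$ be concentric with half-length $\max(s,q)$.

The function $\min(x^2,K^2)\one(x\in\alpha I_0)$ has total variation at most $4K^2$. So its empirical mean $Q^n_K$ is within $4K^2\kappa$ of its $\nu$-mean. As $\nu$ has density at most $\phi(0)$, replacing $I_0$ by $I$ changes the $\nu$-mean by at most $C\kappa$. Averaging (\ref{cert}) over $t_1,\dots,t_n$ now gives (\ref{det}).

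\medskip
\emph{Step 2: the objective at $\bb_0$.} By the Dvoretzky--Kiefer--Wolfowitz inequality, $\kappa(\bb_0)\le C\ep$ with probability at least $1-\delta/3$. For small $\ep_0$, the median and the MAD at $\bb_0$ are then within $C\ep$ of $0$ and $q$. So $Q^n(\bb_0)\le g_\alpha+C\ep$, and every estimate satisfies
\begin{equation}\label{up}
Q^n(\hb)+\pen(\hb)\le g_\alpha+C\ep\le1 .
\end{equation}

\emph{Step 3: $\kappa(\hb)\le C\ep$ outside a further event of probability $\delta/3$.} Suppose first that $d/n\le\rho$. The functions $i\mapsto t_i(\bb)-x$ lie in a vector space of dimension at most $d+1$. So the sets $\{(i,e):e+t_i(\bb)\le x\}$ form a class of VC dimension at most $d+2$. Symmetrization and chaining give $E\sup_{\bb}\kappa^0(\bb)\le C\sqrt{d/n}$, and the bounded difference inequality gives the claim.

Suppose now that $\rho<d/n\le1$. By (\ref{up}), $\hb$ lies in the ball $\mathcal B=\{\|\bb-\bb_0\|_1\le2/\lambda_1\}$. On $\mathcal B$ we have $|t_i|\le2c_x/\lambda_1\le3n$. By monotonicity in $x$, restricting the supremum in $\kappa^0$ to $x\in n^{-1}\mathbb Z\cap[-4n,4n]$ loses at most $1/n$.

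For each such $x$, bound $\one(\cdot\le x)$ above and below by piecewise linear functions $\psi$ that fall from $1$ to $0$ over an interval of length $\sqrt\rho$. This changes each expectation by at most $\sqrt\rho$. With independent random signs $\xi_i$, symmetrization and contraction give
\[
E\sup_{\bb\in\mathcal B}\Big|\frac1n\sum_i\{\psi(t_i+e_i)-E\psi(t_i+e_i)\}\Big|
\le\frac2{\sqrt n}+\frac{8}{n\lambda_1\sqrt\rho}\,E\Big\|\sum_i\xi_i\bs w_i\Big\|_\infty .
\]
The last expectation is at most $c_x\sqrt{2\log(2p)}$, so the right side is at most $2/\sqrt n+C\sqrt\rho$. The bounded difference inequality and a union bound over the $O(n^2)$ functions $\psi$ give $\sup_{\mathcal B}\kappa^0\le C\ep$ with the required probability.

\medskip
\emph{Step 4: the two losses.} By (\ref{det}), (\ref{up}) and Step 3,
\begin{equation}\label{both}
c_0L(\hb)+\frac1n\sum_{i\in\cI(\hb)}(r_i^2-K^2)_+\le C\ep .
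\end{equation}
This is the bound on $L$. Put $\Lambda=4\log(1/\ep)$. Then $E(e_i^2-\Lambda)_+\le4\ep\,Ee^{e_i^2/4}\le C\ep$. By Bernstein's inequality, $n^{-1}\sum_i(e_i^2-\Lambda)_+\le C\ep$ with probability at least $1-\delta/3$. On an unaltered row $t_i^2\le2r_i^2+2e_i^2$. Treating $|t_i|\le1$ and $|t_i|>1$ separately, we get
\[
t_i^2\le(2K^2+2\Lambda)\min(t_i^2,1)+2(r_i^2-K^2)_++2(e_i^2-\Lambda)_+ .
\]
Sum over the retained unaltered rows and apply (\ref{both}).\pend

\hd{Proof of Theorem 4.1}
Write $\bb_0-\bb=(a,b)'$. Let $x$ have the limiting law of the design and be independent of $Z$. Put
\[
W=bx+Z,\quad \mu=\Med W,\quad s=\MAD W,\quad J=[\mu-\alpha s,\mu+\alpha s],\quad Q(a,b)=\cQ(a+W).
\]
Let $\pi_-,\pi_+,\pi_M$ be the probabilities that $W\in J$ given $x=-\tau,\tau,M$. Fix $g'$ with $(1+\tau^2)/2<g'<g_\alpha$. Steps 1--3 show that, for all large $z$, we have $\inf Q<g'$ and
\begin{equation}\label{pop}
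Q(a,b)\le g'\quad\Longrightarrow\quad|b|\ge1,\quad\pi_M\le\zeta,\quad\pi_\pm\ge1-\zeta .
\end{equation}
By symmetry take $b\ge0$, and let $v=bM$ be the mean of $W$ on the minority. We use repeatedly that $2\Phi(w-1)\le\Phi(w)$ for $w\le0$.

\medskip
\emph{Step 1: upper bounds on the window.} We have $P(|W|\le z+1+b\tau)\ge(1-\eta)F(z+1)\ge(1-\eta)\Phi(z)=\frac12$. Hence $|\mu|\le z+1+b\tau$ and $s\le2(z+1+b\tau)$, so
\begin{equation}\label{maxJ}
\max J\le M+(1+2\alpha)(1+b\tau).
\end{equation}
With $w=(v-b\tau)/2\ge0$, we also have $P(W\le b\tau+w)\ge(1-\eta)\Phi(w)+\eta\Phi(-w)\ge\frac12$. So
\begin{equation}\label{med}
2\mu\le v+b\tau .
\end{equation}
Take $a=0$ and a fixed $b>1$. By (\ref{maxJ}), $v-\max J$ grows linearly in $z$, so the minority contributes $o(1)$ to $Q$ as $z\to\infty$. The other rows contribute at most $(1-\eta)(1+b^2\tau^2)$. For $b$ close to $1$ this gives $\inf Q<g'$ for all large $z$.

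\medskip
\emph{Step 2: a good fit discards the minority.} Take any sequence $z\to\infty$, with parameters $(a,b)$ satisfying $Q(a,b)\le g'$. It suffices to verify the conclusion of (\ref{pop}) along a subsequence. Since $P(W\in J)\ge\frac12$ and $\eta\to\frac12$, the relation $\pi_M\to0$ implies $\pi_\pm\to1$. If $b$ has a limit in $(1,\infty]$, then (\ref{maxJ}) gives $v-\max J\to\infty$, and we are done. So assume that $b$ is bounded.

Suppose $v\to2u<\infty$. Then $b\to0$, and $W$ converges in total variation to $W_\infty\sim\frac12N(0,1)+\frac12N(2u,1)$. This law has median $u$, and $|W_\infty-u|$ is distributed as $|u+Z|$. Its MAD $s_\infty$ therefore satisfies $P_{s_\infty}(u)=\frac12$. By Lemma 2.2, $P(W\in J)\to P_{\alpha s_\infty}(u)\ge F(\alpha q)$. Lemma 2.1 and Jensen's inequality give $Q\ge\Gamma(P(W\in J))$. So $\liminf Q\ge g_\alpha$, a contradiction. Hence $v\to\infty$.

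Suppose next that $\max J\ge v-C$ along a subsequence, for a constant $C$. By (\ref{med}), $\min J=2\mu-\max J\le C'$ for a constant $C'$. Then $J$ eventually contains $[C',C'+1]$ and $[v-C-1,v-C]$. These intervals have probabilities bounded away from zero, and their distance diverges. So $Q\to\infty$ whatever $a$ is, again a contradiction. Therefore
\begin{equation}\label{gap}
v-\max J\to\infty,
\end{equation}
and in particular $\pi_M\to0$.

\medskip
\emph{Step 3: discarding the minority forces $b\ge1$.} Now let $w=\min(z,v/2)$, which tends to infinity. Since $w-v\le-w$,
\[
P(W>w-b\tau-1)\ge(1-\eta)\Phi(1-w)+\eta-\eta\Phi(-w)\ge\eta+(1-\eta)\Phi(-z)=\tfrac12 .
\]
So $\mu\ge\min(z,v/2)-O(1)$. The definitions of $\mu$ and $s$ give $P(W<\mu-s)=P(\mu<W\le\mu+s)$. As $\eta<1-\eta$, it follows that
\[
\Phi(\mu-s-b\tau)\le\Phi(b\tau-\mu)+\Phi(\mu+s-v).
\]
Both arguments on the right tend to $-\infty$, the second by (\ref{gap}). Hence $\mu-s-b\tau\le1+\max(b\tau-\mu,\ \mu+s-v)$, and so
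\[
s\ge\min(2\mu,v/2)-O(1)\ge\min(2z,v/2)-O(1).
\]
Considering $v\ge4z$ and $v<4z$ in turn, we obtain $\max J=\mu+\alpha s\ge\min(M,\alpha v/2)-O(1)$. Since $\alpha>2$, this is compatible with (\ref{gap}) only if $v-M\to\infty$. So eventually $b\ge1$, and (\ref{pop}) is proved.

\medskip
\emph{Step 4: proof of (i).} Fix a large $z$. Work on the almost sure event that, within each group of rows, the empirical distribution function of the errors converges uniformly to $\Phi$. For large $n$, fewer than half of the residuals coincide at any $\bb$, so at least half of the rows are retained. If $(a_n,b_n)\to(a,b)$, then the sample median and MAD converge, because the limit law has a positive density. Thus $Q^n\to Q(a,b)$, and the retained fractions of the groups tend to $\pi_\pm$ and $\pi_M$.

Let $(a_n,b_n)$ correspond to estimates along an arbitrary subsequence. The values $Q^n(\hb)\le Q^n(\bs0)+1/n$ are bounded. So $a_n+b_nx$ is bounded for any group $x$ whose retained fraction stays away from zero. If $\tau>0$, each of the three groups has share below $\frac12$. Along a further subsequence two groups then have this property, and $(a_n,b_n)$ is bounded. If $\tau=0$ and $b_n$ is bounded, one such group suffices to bound $a_n$. If $\tau=0$ and $|b_n|\to\infty$, the median and the MAD of the $r_i-a_n$ stay bounded. The retained fraction of the minority then tends to zero, and the other two assertions are trivial.

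We may therefore assume $(a_n,b_n)\to(a,b)$. The penalty at any fixed parameter tends to zero, so $Q(a,b)=\inf Q<g'$. Now (\ref{pop}) gives $|b|\ge1$, $\pi_M\le\zeta$, and
\[
\lim_nL_{ret}(\hb)\ge(1-\zeta)\frac{1-\eta}{2}\{(a-b\tau)^2+(a+b\tau)^2\}\ge(1-\zeta)\frac{\tau^2}{2}.
\]

\emph{Step 5: proof of (ii).} Suppose that $L_{ret}(\hb)\to0$ along a subsequence, for some tuning parameters and estimates. As above, we may assume that two groups have retained fractions bounded away from zero. Then $\hb\to\bb_0$. By Step 4, $\lambda_1+\lambda_2$ is eventually at least some $\lambda\in(0,1)$.

Lower the intercept of $\hb$, which tends to $1$, by $\lambda/4$. This raises $Q^n$ by $F(\alpha q)\lambda^2/16+o(1)$. It lowers each of $|\widehat\beta_1|^\gamma$ and $\widehat\beta_1^{\,2}$ by at least $\lambda/4-o(1)$, and so lowers the penalty by at least $\lambda^2/4-o(1)$. This contradicts $O_n(\hb)\le\inf O_n+1/n$.\pend

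\hd{Proof of Proposition 4.1}
A slope error $b$ turns the error density $f$ into the residual density $f_b(x)=\{f(x-b)+f(x+b)\}/2$. We find $b$ for which $\cQ$ is strictly smaller under $f_b$ than under $f$. The convergence argument in Step 4 above then shows that no subsequence of estimates tends to $\bb_0$.

For $1<\alpha\le2$, let $f=\alpha/4$ on $[-1,1]$, and let it fall linearly to zero on both sides so that its total mass is one. For $\alpha=2$ this is the uniform density. The MAD is $1/\alpha$, so the window is $[-1,1]$. If $0<b<1-1/\alpha$, then $f_b=f$ for $|x|\le1-b$ and $f_b<f$ for $1-b<|x|\le1$. The window is unchanged, and $\cQ$ strictly decreases.

For $2<\alpha\le\alpha_*$, let $f$ be uniform on $[-1,1]$, so that $\cQ=1/3$. The density $f_{1/2}$ equals $1/2$ for $|x|\le1/2$ and $1/4$ for $1/2<|x|\le3/2$. Its MAD is $1/2$, and it gives $\cQ=(1+\alpha^3)/48$. This is below $1/3$ because $\alpha_*^3<15$.\pend

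\end{document}
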